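\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage,amsmath,amssymb,times,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}[1]{\mathcal{D}_{#1}}
\newcommand{\norm}[1]{\|#1\|}

\title{Near-Optimal Quantum-inspired Algorithms for Exact Separable Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}\normalsize
A non-negative matrix of rank $k$ is separable if $k$ of its rows, the anchors, generate all the others with non-negative coefficients. Chen, Li, Sun, Yuan and Zhang used $\ell_2$-norm sampling to find the anchors in time polynomial in $k$, the condition number $\kappa$ and the logarithm of the size, under two assumptions on random projections. We assume only that each anchor has leverage score at least $\tau$; for a matrix with $m$ rows, their assumptions imply this with $\tau=1/\log m$. We find all anchors exactly, with probability $1-\delta$, using $O(k^2\kappa^2\tau^{-1}\log(k/\delta))$ queries. Our algorithm needs only the standard row-wise sampling access, and for that access we prove the lower bound $\Omega(k^2\kappa^2/\tau)$. With column-wise access as well, we give a second algorithm using $\tilde O(k^2\kappa^2+(k^{7/6}\kappa^2+k^2)/\tau)$ queries, and prove the lower bound $\Omega(k\kappa^2/\tau)$.
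\end{abstract}

\section{Introduction}
\label{sec:intro}

In non-negative matrix factorization (NMF), one is given $A\in\R_{\ge0}^{m\times n}$ and looks for $W\in\R_{\ge0}^{m\times k}$ and $H\in\R_{\ge0}^{n\times k}$, with $k$ small, such that $A\approx WH^T$. Nothing cancels in such a product, so the factors can often be read as parts of the data, such as topics of documents or materials in an image \cite{LS99}. The general problem is NP-hard \cite{Vav09}.

The \emph{separability assumption} \cite{DS04} says that $k$ rows of $A$, called anchors, generate a cone containing every row. Factorizing $A$ then amounts to locating the anchors. We ask how much of $A$ must be seen to do this when $A$ supports $\ell_2$-norm sampling, the classical counterpart of quantum state preparation.

\subsection{Related work}

Anchors can be found in polynomial time by linear programming \cite{AGKM12}, by the successive projection algorithm (SPA) \cite{GV14}, or by random projections \cite{ZBT13}. These methods read the whole matrix. Du et al.\ \cite{DLL18} gave a quantum version of the random projection method.

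The closest work to ours is the Fast Anchors Seeking (FAS) algorithm of Chen, Li, Sun, Yuan and Zhang \cite{CLS19}. It dequantizes \cite{DLL18} with the tools of \cite{FKV04,Tan19} and runs in time $\mathrm{poly}(k,\kappa,\log\frac1\delta,\log mn)$. The degree of the polynomial is not specified, and its authors ask for a better dependence on $k$. Du, Hsieh, Liu and Tao \cite{DHLT19} treat the more general conical hull problem in a similar way, in time $\tilde O(k^6\kappa^{12}\norm{A}_F^6/\epsilon^6)$ for accuracy $\epsilon$.

The analysis of FAS uses two assumptions that are not repeated in the statement of its main theorem. First, each anchor must have a good chance of being the largest coordinate of a random projection $A\beta$. Second, after $A\beta$ is normalized, its largest squared coordinate must exceed the second largest by more than $1/\log m$. Together they force every anchor to have leverage score at least $1/\log m$ (Section~\ref{sec:notation}).

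General dequantization tools have since improved \cite{CGL20,CCH22}. In particular, Chepurko et al.\ \cite{CCH22} view $\ell_2$-norm sampling as oversampled leverage score sampling, as we do. Their algorithms pass through a submatrix with about $K$ rows and $K$ columns, where $K=\norm{A}_F^2/\sigma_{\min}^2\le k\kappa^2$, and so read up to $k^2\kappa^4$ entries. Lower bounds in this model are known for other tasks, such as linear systems \cite{MS24,CHKO26}. We know of none for finding anchors.

We replace the two assumptions of FAS by their consequence: each anchor has leverage score at least $\tau$. Our query bounds are as follows, where $\tilde O$ hides logarithms of $k$ and $1/\delta$ only.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Access to $A$ & Upper bound & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
row-wise, as in \cite{Tan19,CGL20} & $\tilde O(k^2\kappa^2/\tau)$ (Theorem~\ref{thm:main}) & $\Omega(k^2\kappa^2/\tau)$\\
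row- and column-wise, as in \cite{CLS19} & $\tilde O(k^2\kappa^2+(k^{7/6}\kappa^2+k^2)/\tau)$ (Theorem~\ref{thm:col}) & $\Omega(k\kappa^2/\tau)$\\
either, with whole rows at unit cost & $\tilde O(k\kappa^2/\tau)$ (Theorem~\ref{thm:main}) & $\Omega(k\kappa^2/\tau)$\\
\bottomrule
\end{tabular}
\end{center}
Thus every input covered by the analysis of FAS is solved with $\tilde O(k^2\kappa^2\log m)$ queries, in time $\tilde O(k^2\kappa^2\log^2(mn))$ when $k=O(\log mn)$. The lower bound also shows that a hypothesis of this kind is needed: without one, $\Omega(m)$ queries are necessary even for $k=2$ and constant $\kappa$.

The first and third lines of the table are tight up to a logarithm. The second is tight in $\kappa$ and $\tau$, but we do not determine its exact dependence on $k$. For $\tau\le1/k$ and $\kappa^2\ge k$ the remaining gap is $\tilde O(k^{1/6})$. All results concern exactly separable inputs and exact real arithmetic.

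\subsection{Organization}

Section~\ref{sec:pre} fixes the notation and the models and recalls known tools. Section~\ref{sec:pas} describes and analyzes the main algorithm. Section~\ref{sec:col} adds column sampling, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}
\label{sec:notation}

We write $A_{(i)}$ for a row, $A^{(j)}$ for a column and $A_{I,J}$ for a submatrix, with $*$ standing for all indices. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. The pseudoinverse is $A^+$, the least non-zero singular value is $\sigma_{\min}(A)$, and $\kappa(A)=\norm{A}/\sigma_{\min}(A)$. For $v\ne0$ let $\D{v}$ be the distribution $\D{v}(i)=v_i^2/\norm{v}^2$. Let $p_i=\norm{A_{(i)}}^2/\norm{A}_F^2$.

Throughout, $A$ has rank $k$, and we are given $k$ and a number $\kappa\ge\kappa(A)$. We let $K$ be any known bound with $\norm{A}_F^2/\sigma_{\min}(A)^2\le K\le k\kappa^2$. The choice $K=k\kappa^2$ is always valid.

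The \emph{leverage score} of row $i$ is
\begin{equation}\label{eq:lev}
\ell_i=A_{(i)}(A^TA)^+A_{(i)}^T=\max_{\beta:\,A\beta\ne0}\D{A\beta}(i).
\end{equation}
It is the $i$th diagonal entry of the orthogonal projector onto the column space of $A$. Hence $\sum_i\ell_i=k$. The first formula in \eqref{eq:lev} gives $\ell_i\le Kp_i$.

\begin{definition}[$\tau$-separable]
Let $0<\tau\le1$. A matrix $A\in\R_{\ge0}^{m\times n}$ of rank $k$ is \emph{$\tau$-separable} if $A=FA_{R,*}$ for some $F\ge0$ and some set $R$ of $k$ indices with $\ell_i\ge\tau$ for all $i\in R$.
\end{definition}

The rows in $R$ are linearly independent, so they span the $k$ extreme rays of the cone generated by the rows of $A$. To \emph{find the anchors} is to output $k$ indices of non-zero rows, one on each ray.

Under the assumptions of FAS, each anchor $i$ satisfies $\D{A\beta}(i)>1/\log m$ for some $\beta$. By \eqref{eq:lev}, such a matrix is $(1/\log m)$-separable. Our condition needs only one good direction for each anchor, and it allows other rows to be arbitrarily close to an anchor.

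\subsection{Sample Model}

\begin{definition}[Sample Models]
In the \emph{row sample model}, one query returns an entry $A_{ij}$, a norm $\norm{A_{(i)}}$ or $\norm{A}_F$, a row index drawn from $p$, or a column index drawn from $\D{A_{(i)}}$ for a chosen $i$. In the \emph{matrix sample model}, these queries are available for both $A$ and $A^T$.
\end{definition}

The first model is the usual sampling and query access of \cite{CGL20}. The second is the model of \cite[Proposition~1]{CLS19}. With binary search trees each query takes time $O(\log mn)$. Real arithmetic, comparisons and draws from standard one-dimensional distributions have unit cost.

\subsection{Spectral Approximations in Sample Model}

For $\delta\in(0,1)$ put $L=\lceil\ln(8k/\delta)\rceil$ and $N=\lceil12KL\rceil$. The following three lemmas are known.

\begin{lemma}[Row Sampling]\label{lem:rows}
Let $B\in\R^{N\times n}$ have independent rows $A_{(i)}/\sqrt{Np_i}$ with $i$ drawn from $p$. Its rows have equal norms, and $\norm{B}_F=\norm{A}_F$. With probability at least $1-\delta/4$,
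\begin{equation}\label{eq:B}
\tfrac12A^TA\preceq B^TB\preceq\tfrac32A^TA.
\end{equation}
\end{lemma}
\begin{proof}
The matrix Chernoff bound \cite{Tro12} concerns a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\rho$. If the sum has the identity as its mean, then its eigenvalues lie in $[\frac12,\frac32]$ except with probability $2ke^{-1/(12\rho)}$. Let the columns of $U$ be an orthonormal basis of the column space of $A$. Apply the bound to the terms $U_{(i)}^TU_{(i)}/(Np_i)$, whose norms are $\ell_i/(Np_i)\le K/N$. \qed
\end{proof}

\begin{lemma}[Sparsification, \cite{BSS12}]\label{lem:bss}
Given $v_1,\dots,v_N\in\R^k$, one can compute in polynomial time weights $s_j\ge0$, at most $4k$ of them non-zero, with $\sum_jv_jv_j^T\preceq\sum_js_jv_jv_j^T\preceq9\sum_jv_jv_j^T$.
\end{lemma}

\begin{lemma}[SPA, \cite{GV14}]\label{lem:spa}
Let $J$ index $k$ linearly independent columns of $A$, and let $\Gamma\supseteq R$ index non-zero rows. The anchors can be found from $A_{\Gamma,J}$ in time $O(|\Gamma|k^2)$.
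\end{lemma}
\begin{proof}
We have $A_{*,J}=FA_{R,J}$, so $A_{R,J}$ is invertible. Scale each row of $A_{\Gamma,J}$ to have sum one. Each row is now a convex combination of $k$ linearly independent vertices, and it equals a vertex exactly when the full row lies on the corresponding ray. SPA repeats the following $k$ times: select a row of maximum norm, and project all rows orthogonally to it. At every stage the projections of the unselected vertices are linearly independent, and all rows lie in the convex hull of these projections and $0$. The squared norm is strictly convex, so the selected row is a new vertex. \qed
\end{proof}

\section{Pivoted Anchors Seeking Algorithm}
\label{sec:pas}

\subsection{Description of Algorithm}

By Lemma~\ref{lem:spa}, we need $k$ independent columns and a short list of rows containing the anchors. The list is easy to obtain, because each anchor has $p_i\ge\tau/K$. To save time we thin it with Gaussian estimates of the leverage scores, an idea from \cite{SS11}.

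The columns are the difficulty. It may take $K$ samples to see a column that is independent of the known ones, and reading each sampled column of $B$ would cost about $K^2$ queries in total. We test each sampled column with only $O(k)$ queries. We maintain sets $I,J$ of equal size with $B_{I,J}$ invertible, and search for a non-zero entry of the Schur complement
\begin{equation}\label{eq:schur}
E=B-B_{*,J}B_{I,J}^{-1}B_{I,*}.
\end{equation}
Such entries may lie where $B$ itself is zero, so sampling entries of $B$ is not enough. We show that it is enough to add rows drawn by the leverage scores of the columns already found.

Randomly pivoted LU \cite{GW26} also grows $I$ and $J$ at random, but it samples from $E$, which our model does not provide. The sublinear methods of \cite{CD13,KS13} sample rows uniformly and need an incoherence assumption.

\begin{algorithm}[!htb]
\caption{Pivoted Anchors Seeking}
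\label{alg:pas}
\textbf{Input}: A $\tau$-separable matrix $A$ in the row sample model, and $k,K,\tau,\delta$.\\
\textbf{Output}: The indices of the anchors.
\begin{algorithmic}[1]
\STATE Sample the row indices defining $B$ in Lemma~\ref{lem:rows}. Set $I=J=\Gamma=\emptyset$.\label{ln:first}
\FOR{$\lceil8KL\rceil$ trials, as long as $r:=|J|<k$}
\STATE Draw $i_0\in\{1,\dots,N\}$ uniformly, and draw $j$ from $\D{B_{(i_0)}}$.
\STATE Draw $i_1,\dots,i_r$ independently from $q/r$, where $q$ lists the leverage scores of $B_{*,J}$.
\STATE If $E_{ij}\ne0$ for some $i\in\{i_0,\dots,i_r\}$, add one such $i$ to $I$, add $j$ to $J$, and read $B^{(j)}$.
\ENDFOR
\STATE If $|J|<k$, stop and report failure.\label{ln:cols}
\FOR{$16L$ rounds}
\STATE Draw a centered Gaussian vector $g\in\R^k$ with covariance $(B_{*,J}^TB_{*,J})^{-1}$.
\STATE Draw $\lceil K/\tau\rceil$ indices $i$ from $p$. Keep each with probability $\min\{1,(A_{i,J}g)^2/(Kp_i)\}$.
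\STATE If at most $64k/\tau$ indices were kept in this round, add them to $\Gamma$.
\ENDFOR
\STATE Return the output of SPA on $A_{\Gamma,J}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}[Main Result]\label{thm:main}
Let $A\in\R_{\ge0}^{m\times n}$ be $\tau$-separable, with rank $k$ and condition number at most $\kappa$. In the row sample model, Algorithm~\ref{alg:pas} finds the anchors with probability at least $1-\delta$. It makes
\[
O\Big(\frac{kK}{\tau}\log\frac{2k}{\delta}\Big)\le O\Big(\frac{k^2\kappa^2}{\tau}\log\frac{2k}{\delta}\Big)
\]
queries, which involve only $O(K\tau^{-1}\log\frac{2k}\delta)$ rows. Its running time is
\[
O\Big(\Big(\frac{k^2\kappa^2}{\tau}\log(mn)+k^3\kappa^2+\frac{k^3}{\tau}\Big)\log\frac{2k}{\delta}\Big).
\]
Afterwards, any row of the factor $F$ can be computed exactly with $k$ queries and $O(k^2)$ arithmetic operations.
\end{theorem}

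\subsubsection{Correctness}

We first bound the support of a residual from below. We then show that the first loop finds $k$ independent columns, and that the second loop collects every anchor.

The point of the next lemma is that its bound does not depend on $v$. We therefore need no control on the conditioning of $B_{I,J}$.

\begin{lemma}[Support of a Residual]\label{lem:support}
Let $\Pi$ be the orthogonal projector onto a subspace $V\subseteq\R^N$, and let $q_i=\Pi_{ii}$. Let $b\ne0$, let $v\in V$, and let $Z$ be the support of $b-v$. Then
\[
q(Z)+\D{b}(Z)\ge\frac{\norm{b-\Pi b}^2}{2\norm{b}^2},\qquad\text{where }q(Z)=\sum_{i\in Z}q_i.
\]
\end{lemma}
\begin{proof}
Let $e=b-\Pi b$. We may assume $e\ne0$. The projector $\Pi+ee^T/\norm{e}^2$ fixes the non-zero vector $b-v$. Its principal submatrix on $Z$ is therefore positive semidefinite with an eigenvalue $1$, and has trace at least $1$. That is,
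\[
\norm{e}^2\le q(Z)\norm{e}^2+\sum_{i\in Z}e_i^2.
\]
By Cauchy--Schwarz, $(\Pi b)_i^2\le q_i\norm{\Pi b}^2$, so $e_i^2\le2b_i^2+2q_i\norm{\Pi b}^2$. Hence
\[
\norm{e}^2\le q(Z)\big(\norm{e}^2+2\norm{\Pi b}^2\big)+2\norm{b}^2\D{b}(Z)\le2\norm{b}^2\big(q(Z)+\D{b}(Z)\big).
\]
This is the claim. \qed
\end{proof}

\begin{lemma}\label{lem:pivot}
If \eqref{eq:B} holds, then with probability at least $1-\delta/8$ the first loop ends with $|J|=k$ and $B_{I,J}$ invertible.
\end{lemma}
\begin{proof}
The matrix $E$ vanishes on the rows $I$ and on the columns $J$. Adding a pair with $E_{ij}\ne0$ multiplies $\det B_{I,J}$ by $\pm E_{ij}$, so $B_{I,J}$ stays invertible.

Consider a trial with $|J|=r<k$. Let $V$ be the column space of $B_{*,J}$ and $\Pi$ its projector. The rows of $B$ have equal norms, so the pair $(i_0,j)$ has probability $B_{i_0j}^2/\norm{B}_F^2$. Condition on $j$ and put $b=B^{(j)}$. Then $i_0$ has distribution $\D{b}$. By \eqref{eq:schur}, $E^{(j)}=b-v$ with $v\in V$. Let $Z$ be its support. The trial fails with probability
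\[
(1-\D{b}(Z))(1-q(Z)/r)^r\le e^{-\D{b}(Z)-q(Z)},
\]
where the second factor is $1$ if $r=0$. Apply Lemma~\ref{lem:support} and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$. Given $j$, the trial succeeds with probability at least $\norm{b-\Pi b}^2/(4\norm{b}^2)$. Averaging over $j$, it succeeds with probability at least
\[
\frac{\norm{B-\Pi B}_F^2}{4\norm{B}_F^2}\ge\frac{(k-r)\,\sigma_{\min}(B)^2}{4\norm{A}_F^2}\ge\frac{k-r}{8K}.
\]
Here we used that $B$ has rank $k$ and $\Pi B$ has rank at most $r$, and then \eqref{eq:B}. Each trial thus multiplies $\E[k-|J|]$ by at most $1-\frac1{8K}$. At the end this expectation is at most $ke^{-L}\le\delta/8$. \qed
\end{proof}

Lemma~\ref{lem:pivot} uses neither separability nor non-negativity. It finds an invertible $k\times k$ submatrix of any matrix of rank $k$.

\begin{lemma}\label{lem:collect}
If \eqref{eq:B} holds and the first loop succeeds, then $R\subseteq\Gamma$ with probability at least $1-\delta/8$.
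\end{lemma}
\begin{proof}
The matrices $A_{*,J}$ and $A$ have the same column space. So by \eqref{eq:B}, $A_{i,J}g$ is a centered Gaussian with variance in $[\frac23\ell_i,2\ell_i]$.

Fix $i\in R$ and a round. The square of a standard Gaussian exceeds $\frac32$ with probability more than $\frac15$. With at least this probability, $(A_{i,J}g)^2\ge\ell_i$. In that case each draw produces and keeps $i$ with probability at least $\min\{p_i,\ell_i/K\}\ge\tau/K$. So the round keeps $i$ with probability at least $\frac15(1-e^{-1})>\frac18$.

The expected number of indices kept in the round is at most $\lceil K/\tau\rceil\cdot2k/K\le4k/\tau$. By Markov's inequality the round is discarded with probability at most $\frac1{16}$. Each round therefore adds $i$ to $\Gamma$ with probability at least $\frac1{16}$. Some element of $R$ is missed in all rounds with probability at most $ke^{-L}\le\delta/8$. \qed
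\end{proof}

\subsubsection{Complexity and Success Probability}

By Lemmas~\ref{lem:rows}, \ref{lem:pivot} and \ref{lem:collect}, the hypotheses of Lemma~\ref{lem:spa} hold with probability at least $1-\delta/2$. The output is then correct.

Line~\ref{ln:first} takes $O(N)$ queries. A trial reads column $j$ on $I\cup\{i_0,\dots,i_r\}$, which takes $O(k)$ queries. It then evaluates \eqref{eq:schur} with $O(k^2)$ operations from the stored matrices $B_{*,J}$ and $B_{I,J}^{-1}$. Each of the at most $k$ successful trials reads $N$ more entries. It also updates $B_{I,J}^{-1}$, an orthonormal basis of $V$, the scores $q$ and an alias table for $q/r$, in $O(Nk)$ operations. The first loop thus takes $O(kKL)$ queries and $O(k^2KL)$ operations.

After one Cholesky factorization, the second loop takes $O(kKL/\tau)$ queries and operations. Since $|\Gamma|=O(kL/\tau)$, SPA takes $O(k^3L/\tau)$ operations. Only the $O(KL/\tau)$ sampled rows are accessed. Finally, if $\hat R$ is the output, then $A=FA_{\hat R,*}$ with $F_{(i)}=A_{i,J}A_{\hat R,J}^{-1}\ge0$. This proves Theorem~\ref{thm:main}. \qed

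\section{Anchors Seeking with Column Sampling}
\label{sec:col}

\subsection{Description of Algorithm}

Algorithm~\ref{alg:pas} reads $k$ entries of each sampled row. With column sampling, most rows can be rejected after fewer queries. The reason is non-negativity: a matrix $X\ge0$ with $d$ columns satisfies
\begin{equation}\label{eq:l1}
\sum_i\norm{X_{(i)}}_1^2=\norm{X\mathbf 1}^2\le d\norm{X}^2.
\end{equation}
We reduce $A$ to $d=O(k)$ columns and design a test whose cost on a row is governed by its squared $\ell_1$-norm. The test builds on entrywise sampling \cite{AM07}. The squared $\ell_1$-norm plays a related role in \cite{GS18}.

\paragraph{Preprocessing.}
Run lines \ref{ln:first}--\ref{ln:cols} of Algorithm~\ref{alg:pas}. Apply Lemma~\ref{lem:rows} to $A^T$, and write the $N$ sampled and rescaled columns as $AS_0$. Read the $k\times N$ matrix $B_{I,*}S_0$ and apply Lemma~\ref{lem:bss} to its columns. Let $S$ consist of the $d\le4k$ columns $\sqrt{s_j}\,S_0^{(j)}$ with $s_j>0$. Read $BS$, and put
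\[
G=(BS)^T(BS),\qquad M=\frac{G^+}{\norm{G^+}},\qquad\rho^2=\frac{3\norm{G^+}}{2\tau},\qquad X=\rho AS.
\]
Each column of $X$ is a known positive multiple of a column of $A$. So we can query the entries and column norms of $X$, and sample from its columns. Call row $i$ \emph{active} if $14\rho^2\norm{A_{(i)}}^2\ge1$.

\paragraph{Batches.}
Let $\Lambda=c_0d^{1/6}$, where $c_0$ is a large absolute constant. A \emph{batch} draws, from each column $j$ of $X$, a Poisson number of samples with mean $\Lambda\norm{X^{(j)}}^2$. The numbers of \emph{hits} of the entries $(i,j)$ are then independent Poisson variables with means $\Lambda X_{ij}^2$. For each hit we query the entry and check whether its row is active.

Algorithm~\ref{alg:test} is run on all active rows at once, with three shared batches. A row that is inactive or never hit receives the answer ``no'' at no further cost.

\begin{algorithm}[!htb]
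\caption{Row Test}
\label{alg:test}
\textbf{Input}: An active row $x^T$ of $X$, and its hits in three independent batches.\\
\textbf{Output}: ``yes'' or ``no''.
\begin{algorithmic}[1]
\STATE If the first batch hits $x$ fewer than $\Lambda/100$ times, return ``no''. Otherwise let $\theta$ be the $\lceil\Lambda/100\rceil$-th smallest value $x_j$ among these hits, counted with multiplicity.
\STATE Set $w_j=x_j/(1-e^{-\Lambda x_j^2})$ if the second batch hits $j$ and $x_j\ge\theta$. Set $w_j=0$ otherwise.
\STATE Set $g=Mw$, $a=\norm{w}_1+1/\theta$ and $\pi_j=c_0\,a\,g_j^2/\sqrt\Lambda$.
\STATE Query each $x_j$ independently with probability $1-e^{-\pi_j}$.\label{ln:probe}
\STATE Set $w'_j=x_j/(1-e^{-\Lambda x_j^2-\pi_j})$ if $j$ is queried in line~\ref{ln:probe} or hit by the third batch, and $x_j\ge\theta$. Set $w'_j=0$ otherwise.
\STATE Return ``yes'' if $g^Tw'\ge1/3$, and ``no'' otherwise.
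\end{algorithmic}
\end{algorithm}

\paragraph{Phases.}
A \emph{phase} repeats the test $O(\log2k)$ times with fresh batches. For each row with a majority of ``yes'' answers, it reads $A_{i,J}$ and adds $i$ to $\Gamma$. We cut a phase off at four times the expected query bound \eqref{eq:phase} below. We run $\lceil\log_2(4/\delta)\rceil$ phases and then apply SPA to $A_{\Gamma,J}$.

\subsection{Analysis}

\begin{theorem}\label{thm:col}
In the matrix sample model, the anchors of a $\tau$-separable matrix with rank $k$ and condition number at most $\kappa$ can be found with probability at least $1-\delta$ using
\[
O\Big(\Big(k^2\kappa^2+\frac{k^{7/6}\kappa^2+k^2}{\tau}\Big)\log(2k)\log\frac2\delta\Big)
\]
queries, in time $\mathrm{poly}(k,\kappa,1/\tau,\log(mn/\delta))$.
\end{theorem}

\subsubsection{Correctness}

Write $x_i=X_{(i)}^T$ and $Q_i=x_i^TMx_i$. The matrix $M$ is positive semidefinite with $\norm{M}=1$, so $\norm{My}^2\le y^TMy\le\norm{y}^2$ for all $y$.

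\begin{lemma}\label{lem:prep}
With probability at least $1-5\delta/8$, the set $J$ indexes $k$ independent columns and the following hold.
\begin{enumerate}
\item $\ell_i/\tau\le Q_i\le3\ell_i/\tau$ for all $i$.
\item $\sum_i\norm{x_i}_1^2=O(k\kappa^2/\tau)$.
\item Every row with $Q_i\ge1$ is active, and every active row has $\norm{x_i}^2\ge1/28$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that Lemma~\ref{lem:pivot} and both applications of Lemma~\ref{lem:rows} succeed. Let $C=AS$. Every row of $A$ is a combination of the rows of $B_{I,*}$, so Lemma~\ref{lem:bss} gives $AS_0S_0^TA^T\preceq CC^T\preceq9AS_0S_0^TA^T$. Hence
\begin{equation}\label{eq:C}
\tfrac12AA^T\preceq CC^T\preceq14AA^T.
\end{equation}
In particular, $C$ has the same leverage scores as $A$, and $\kappa(C)^2\le28\kappa^2$. By \eqref{eq:B}, $\frac23(C^TC)^+\preceq G^+\preceq2(C^TC)^+$. This gives item~1. It also gives $\norm{X}^2\le3\kappa(C)^2/\tau$, so item~2 follows from \eqref{eq:l1}. The diagonal of \eqref{eq:C} gives $\frac12\rho^2\norm{A_{(i)}}^2\le\norm{x_i}^2\le14\rho^2\norm{A_{(i)}}^2$. Together with $Q_i\le\norm{x_i}^2$, this proves item~3. \qed
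\end{proof}

\begin{lemma}\label{lem:test}
Let $x\ge0$ satisfy $\norm{x}^2\ge1/28$, and let $Q=x^TMx$. With probability at least $0.9$, Algorithm~\ref{alg:test} answers ``yes'' if $Q\ge1$ and ``no'' if $Q\le1/100$. Line~\ref{ln:probe} makes $O(\Lambda\norm{x}_1^2+dQ)$ queries in expectation.
\end{lemma}
\begin{proof}
{\bf The threshold.} Call $\theta$ \emph{good} if it is defined and
\[
\theta\ge\frac1{200\norm{x}_1},\qquad\sum_{j:\,x_j<\theta}x_j^2\le\frac1{50}.
\]
The entries below $1/(200\norm{x}_1)$ have squares summing to at most $1/200$. By the Poisson tail bound, they receive $\Lambda/100$ or more hits with probability $e^{-\Omega(\Lambda)}$. Next, let $y$ be the least entry value with $\sum_{x_j\le y}x_j^2>1/50$. Except with probability $e^{-\Omega(\Lambda)}$, the entries up to $y$ receive at least $\Lambda/100$ hits, and then $\theta\le y$. So $\theta$ is good except with probability $e^{-\Omega(\Lambda)}$.

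Fix a good $\theta$. Let $x'$ be $x$ with the entries below $\theta$ set to zero, and let $Q'=x'^TMx'$. The support of $x'$ has size $s\le\norm{x'}_1/\theta\le200\norm{x}_1^2$. Also $|\sqrt{Q'}-\sqrt Q|\le50^{-1/2}$. Thus $Q'\ge0.7$ if $Q\ge1$, and $Q'\le0.06$ if $Q\le1/100$.

\medskip\noindent{\bf The estimate.} The coordinates of $w$ are independent and $\E w=x'$. On the support of $x'$ we have $\Var w_j=x_j^2/(e^{\Lambda x_j^2}-1)\le1/\Lambda$. Hence $g^Tx'=w^TMx'$ has mean $Q'$ and variance at most $\norm{Mx'}^2/\Lambda\le Q'/\Lambda$.

Likewise, $\norm{w}_1$ has mean $\norm{x'}_1$ and variance at most $\norm{x'}_1/(\theta\Lambda)$. Chebyshev's inequality gives
\[
\Pr\big[a<\tfrac12\norm{x'}_1\big]\le\frac{\norm{x'}_1/(\theta\Lambda)}{(\norm{x'}_1/2+1/\theta)^2}\le\frac1{2\Lambda}.
\]
Given $w$, the coordinates of $w'$ are independent and $\E w'=x'$. Using $e^{y+\pi}-1\ge\pi e^y$ for $y,\pi\ge0$, and then $ye^{-\Lambda y^2}\le\Lambda^{-1/2}$, we get
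\[
\Var[g^Tw'\mid w]=\sum_{j:\,x_j\ge\theta}\frac{g_j^2x_j^2}{e^{\Lambda x_j^2+\pi_j}-1}\le\frac{\sqrt\Lambda}{c_0a}\sum_{j:\,x_j\ge\theta}x_j^2e^{-\Lambda x_j^2}\le\frac{\norm{x'}_1}{c_0a}.
\]
Two more applications of Chebyshev's inequality show that $|g^Tw'-Q'|\le(\sqrt{Q'}+1)/10$, except with probability $100/\Lambda+1/(2\Lambda)+200/c_0$. In both cases this puts $g^Tw'$ on the correct side of $1/3$. For large $c_0$ the total failure probability is below $0.1$.

\medskip\noindent{\bf The cost.} Line~\ref{ln:probe} never makes more than $d$ queries. This settles the case $Q>1/100$. It also shows that bad thresholds contribute $de^{-\Omega(\Lambda)}=O(1)=O(\norm{x}_1^2)$.

Let $Q\le1/100$, fix a good $\theta$, and put $Y=\norm{w-x'}^2$. Then
\[
\norm{g}^2\le2Q'+2Y\le1+2Y,\qquad\E Y\le s/\Lambda=O(\norm{x}_1^2/\Lambda),\qquad\E a^2=O(\norm{x}_1^2).
\]
Given $w$, the expected number of queries is at most $\min\{d,\sum_j\pi_j\}$. Since $\min\{d,y\}\le d^{1/3}y^{2/3}$, this is at most
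\[
\frac{c_0a}{\sqrt\Lambda}+d^{1/3}\Big(\frac{2c_0aY}{\sqrt\Lambda}\Big)^{2/3}.
\]
The first term has mean $O(\norm{x}_1)=O(\norm{x}_1^2)$. By H\"older's inequality, $\E(aY)^{2/3}\le(\E a^2)^{1/3}(\E Y)^{2/3}$. So the second term has mean $O(d^{1/3}\norm{x}_1^2/\Lambda)=O(\Lambda\norm{x}_1^2)$. \qed
\end{proof}

\subsubsection{Complexity and Success Probability}

Preprocessing takes $O(kKL)$ queries. Assume the conclusion of Lemma~\ref{lem:prep}. Then $\sum_iQ_i\le3k/\tau$, and there are $O(k\kappa^2/\tau)$ active rows.

Choose the number of repetitions in a phase so that the majority answer is wrong with probability at most $1/(4k)$ in each of the two cases of Lemma~\ref{lem:test}. Every $i\in R$ has $Q_i\ge1$, so an uncut phase accepts all of $R$ with probability at least $3/4$. At most $300k/\tau$ rows have $Q_i>1/100$, so a phase accepts $O((k+\kappa^2)/\tau)$ rows in expectation. Each costs $k$ queries. A batch costs $O(d+\Lambda\norm{X}_F^2)$ queries in expectation, and $\norm{X}_F^2\le\sum_i\norm{x_i}_1^2$. Summing Lemma~\ref{lem:test} over the active rows, the expected number of queries in a phase is
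\begin{equation}\label{eq:phase}
O\Big(\frac{k^{7/6}\kappa^2+k^2}{\tau}\log2k\Big).
\end{equation}
By Markov's inequality, a phase finishes and accepts all of $R$ with probability at least $1/2$. All phases fail with probability at most $\delta/4$, and otherwise Lemma~\ref{lem:spa} applies. The total failure probability is below $\delta$, and each step takes polynomial time. This proves Theorem~\ref{thm:col}. \qed

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\kappa\ge100$ and $0<\tau\le1/2$. Consider the $\tau$-separable matrices, of all sizes, with rank $k$, condition number at most $\kappa$ and rows of unit $\ell_1$-norm. A randomized algorithm that finds the anchors of each such matrix with probability at least $2/3$ makes, in the worst case,
\begin{enumerate}
\item[(a)] $\Omega(k\kappa^2/\tau)$ queries in the matrix sample model, even if an entry query returns the whole row;
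\item[(b)] $\Omega(k^2\kappa^2/\tau)$ queries in the row sample model.
\end{enumerate}
\end{theorem}

For $k=2$ and $\kappa=100$, the matrices in (a) have two columns and $m=\Theta(1/\tau)$ rows. This gives the $\Omega(m)$ bound mentioned in Section~\ref{sec:intro}. By (b), the running time in Theorem~\ref{thm:main} is also optimal in the row sample model, up to logarithms, when $\tau\le1/k$ and $\kappa^2\ge k$.

\subsection{Description of Instances}

Let $t=\lfloor1/(2\tau)\rfloor$ and $u=\lfloor\kappa^2t/52\rfloor$. Then $u\ge192t$ and $u=\Theta(\kappa^2/\tau)$. We use block diagonal matrices made of the following blocks, where $t\times y$ means $t$ copies of the row $y$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
Block & Rows & Anchors & Directions $\beta$\\
\midrule
search & $t\times(1,0)$,\ \ $u\times(\frac23,\frac13)$,\ \ $1\times(\frac13,\frac23)$ & $(1,0)$, $(\frac13,\frac23)$ & $(1,-2)$ for both\\
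common & $t\times(1,0)$,\ \ $t\times(0,1)$,\ \ $u\times(\frac12,\frac12)$ & $(1,0)$, $(0,1)$ & $(1,-1)$ for both\\
rare & $t\times(1,0)$,\ \ $t\times(\frac34,\frac14)$,\ \ $1\times(\frac12,\frac12)$ & $(1,0)$, $(\frac12,\frac12)$ & $(1,-1)$, $(0,1)$\\
padding & $t\times(1)$ & $(1)$ & $(1)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:blocks}
Every block diagonal matrix made of these blocks is $\tau$-separable and has condition number at most $\kappa$.
\end{lemma}
\begin{proof}
Substituting the listed directions in \eqref{eq:lev} shows that every anchor has leverage score at least $1/(2t)\ge\tau$. In a two-column block, the first two listed rows each occur at least $t$ times. They form a $2\times2$ matrix $P$ with $\sigma_{\min}(P)^2\ge(\det P)^2/\norm{P}_F^2\ge1/26$. Each block has at most $u+2t$ rows, all of norm at most $1$. So all squared singular values lie in $[t/26,\,u+2t]$, and their ratio is at most $\kappa^2/2+52\le\kappa^2$. \qed
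\end{proof}

\subsection{Analysis}

In both parts we draw the input at random and bound the success probability of an algorithm that makes $T$ queries.

\subsubsection{Matrix Sample Model}

Take $h=\lfloor k/2\rfloor$ search blocks, and one padding block if $k$ is odd. In each search block, independently, place the \emph{special} row $(\frac13,\frac23)$ uniformly among the last $u+1$ rows. No row or column norm depends on these choices.

A \emph{probe} asks whether a given row is special. One probe determines the whole row. To sample from a column, first choose between the $t$ fixed rows and the other $u+1$ rows, with the known probabilities. In the second case, probe uniformly random rows $i$ among these $u+1$, accepting each with probability $(3A_{ij}/2)^2\ge1/4$, until one is accepted. The algorithm can thus be simulated with at most $4T$ probes in expectation.

Call a block \emph{open} until its special row is probed or it has received at least $u/2$ probes. Given the history, the special row of an open block is uniform on more than $u/2$ positions. The expected number of blocks that close is therefore at most $4T(2/u+2/u)$. If some block remains open, the output names its special row correctly with probability at most $2/u$. So the success probability is at most $16T/(uh)+2/u$. This forces $T=\Omega(uh)=\Omega(k\kappa^2/\tau)$ and proves (a).

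\subsubsection{Row Sample Model}

For $k<64$, part (b) follows from (a). Otherwise let $h=16\lfloor k/64\rfloor$, so that $4h\le k\le8h$. Take $h$ common blocks, $h$ rare blocks and $k-4h$ padding blocks.

Call the $H=h(u+1)$ rows of the form $(\frac12,\frac12)$ \emph{items}, and permute them uniformly among themselves. The \emph{label} $\lambda(i)$ of an item is its block. A label $c$ has $\mu_c=u$ items if it is common and $\mu_c=1$ item if it is rare. The algorithm must output all $h$ items with rare labels.

Next, replace each column by $\nu$ copies scaled by $1/\nu$, and permute all $k\nu$ columns uniformly. This preserves the row sums, the anchors, the leverage scores and the condition number.

A \emph{test} asks whether $\lambda(i)=c$ or whether $\lambda(i)=\lambda(i')$. These resemble the same-cluster queries of \cite{MS17}, although here only the singleton clusters must be found.

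\begin{lemma}\label{lem:sim}
An algorithm making $T$ queries can be simulated with $T$ tests, up to total variation distance $O(T^2/\nu)$.
\end{lemma}
\begin{proof}
All items have the same norm, so the row norms and the distribution $p$ are known. For each column index that has appeared, we record its side (first or second column of its block) and its block. The block is recorded either by name or as ``the block of item $i$''.

An index that first appears in an entry query is assigned to one of the $k$ original columns uniformly. A sample from a row returns a uniformly random new index. This index is assigned to the block of that row, and its side is drawn in proportion to the squared entries of the row, which are known. An entry is determined by the side of its column and by whether its row and column lie in the same block. This takes at most one test.

Fix $\lambda$. At most $T$ of the $\nu$ copies of any column have appeared, so each step is within $O(T/\nu)$ of the true conditional distribution. \qed
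\end{proof}

\begin{lemma}\label{lem:game}
An algorithm that makes $T\le hH/1000$ tests and outputs at most $k$ items includes all items with rare labels with probability less than $1/2$.
\end{lemma}
\begin{proof}
We help the algorithm by \emph{exposing} items, that is, announcing their labels. After each test we apply the following rules in order.
\begin{enumerate}
\item If the answer is positive, expose the items in the test.
\item Expose, one at a time, each unexposed item that has taken part in $h/16$ tests.
\item If a label has been named in $H/16$ tests, expose all its items.
\end{enumerate}
In later tests an exposed item is replaced by its label, and tests with known answers are skipped. Thus no item takes part in more than $h/16$ tests, and no label is named in more than $H/16$. We \emph{halt} as soon as more than $H/4$ items are exposed. Given the history, $\lambda$ is uniform among the labelings consistent with the exposures and the negative answers.

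\medskip\noindent{\bf A switching bound.} We claim that before a halt, for distinct unexposed items $i,i'$ and given the history,
\begin{equation}\label{eq:switch}
\Pr[\lambda(i)=c]\le2\mu_c/H,\qquad\Pr[\lambda(i)=\lambda(i')]\le2u/H.
\end{equation}
Take a consistent labeling $\lambda$ with $\lambda(i)=c$. Swap the labels of $i$ and an item $j$, excluding the following $j$:
\begin{itemize}
\item $j$ is exposed or has label $c$ (at most $H/4+u$ items);
\item $i$ was tested against the label $\lambda(j)$ or against an item with that label (at most $uh/16$ items);
\item $j$ was tested against the label $c$ or against an item with that label (at most $H/16+uh/16$ items).
\end{itemize}
Since $u\le uh/16\le H/16$, at least $H/2$ choices of $j$ remain, and each gives a consistent labeling. In the new labeling $j$ has label $c$, so that labeling arises from at most $\mu_c$ pairs $(\lambda,j)$. Double counting gives the first bound. For the second, use the same swaps with $c=\lambda(i')$. The item $i'$ is never swapped, so the new labeling determines $c$ and arises from at most $u$ pairs.

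\medskip\noindent{\bf Counting exposures.} By \eqref{eq:switch}, each test is positive with probability at most $2/h$. The three rules therefore expose at most $4T/h$, $32T/h$ and $(16T/H)u\le16T/h$ items in expectation. By Markov's inequality, we halt with probability at most $208T/(hH)$.

Now count exposed items with rare labels. Rule~1 exposes one only through a positive test that names a rare label, which contributes at most $2T/H$ in expectation. An item exposed by rule~2 has a rare label with probability at most $2h/H$, which contributes $64T/H$. Rule~3 contributes at most $16T/H$. So all $h$ such items are exposed with probability at most $82T/(hH)$.

If neither event occurs, fix a rare label whose item is unexposed. By \eqref{eq:switch}, the output contains that item with probability at most $2k/H\le16/u\le1/12$. The success probability is at most $0.29+1/12<1/2$. \qed
\end{proof}

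Take $T=\lfloor hH/1000\rfloor$, and take $\nu$ large enough that the error in Lemma~\ref{lem:sim} is below $1/10$. The two lemmas show that $T$ queries do not suffice. Since $hH=\Theta(k^2\kappa^2/\tau)$, this proves (b). \qed

\section{Conclusion}
\label{sec:con}

With standard sampling and query access, finding the anchors of a $\tau$-separable matrix takes $\tilde\Theta(k^2\kappa^2/\tau)$ queries. No assumption on random projections is needed. Theorems~\ref{thm:col} and \ref{thm:lower}(b) together show that column sampling saves a polynomial factor in the rank when $\kappa$ and $1/\tau$ are large.

We leave open whether $\tilde O(k\kappa^2/\tau)$ queries suffice with column sampling. Our pivot search also relies on exact zero tests, and it is open whether comparable bounds hold for noisy inputs.

\end{document}
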